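# Thresholded diversity with three unit arcs per recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system may want every user to see several categories of items, and every item to reach several types of users. Antikacioglu, Bajpai and Ravi expressed both goals in one thresholded objective, and reduced its maximization to minimum cost flow when types and categories are disjoint. In this note, (1) we prove their theorem by replacing each candidate recommendation with a path of three unit-capacity arcs, priced by the classical method of marginal costs. (2) The same proof covers fractional thresholds, arbitrary concave rewards, and both exact and upper-bound display constraints. (3) We show that the theorem's implicit assumption of nonnegative trade-off parameters is necessary unless P = NP.

## 1. Introduction

Ranking items by predicted relevance alone can leave a user with a monotonous list and an item with a narrow audience. Antikacioglu, Bajpai and Ravi [4] address both effects by rewarding, up to a threshold, each recommendation that a user receives from a given category and each appearance that an item makes before a given user type. Their main result [4, Theorem 3.5] is that, for disjoint types and categories, one minimum cost flow computation maximizes the sum of these rewards and the total relevance.

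Their proof represents each threshold as a capacity. It builds a rewarded route through an auxiliary node and an unrewarded overflow route beside it, first on the user side and then on the item side.

We put the thresholds into the costs instead. The objective has three terms, so each candidate recommendation becomes a path of three arcs, one for each term. Once the recommendations are fixed, the only choice left to a flow is which $d$ arcs to use from a bundle of parallel arcs, and it takes the $d$ cheapest. This observation handles users and items together and gives both directions of the reduction.

## 2. Related Work and Contributions

We first review flow models for recommendations, and then the sources of the technique we use.

### 2.1. Flow Models for Recommender Diversity

Adomavicius and Kwon [1] use flows and matchings to maximize the number of distinct items recommended. Antikacioglu and Ravi [5] use minimum cost flow to bring the item degrees close to a target distribution.

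The closest work is [4], which contains the only earlier proof of the theorem that we know. We keep its idea of representing a recommendation by an arc from a user–category node to an item–type node. Nasre, Nimbhorkar and Pulath [6] similarly use class nodes on both sides of a bipartite graph to enforce hard quotas.

### 2.2. Convex Costs and Group Fairness

Replacing a convex cost by parallel arcs that carry its successive increments is a textbook technique [3, Chapter 14]. Ahmadi et al. [2] observe that diverse matching with a single feature is a quadratic cost flow problem. Panda, Sharma, Louis and Nimbhorkar [8, Section 4.1] use parallel unit arcs for group penalties in many-to-one matchings. Their model has groups on one side only, but their bundles of arcs are the ones we use here on both sides.

We claim no new flow technique. The proof in [4] is already elementary, and our simplification lies in a construction with fewer ingredients and a single argument for its correctness.

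### 2.3. Summary of Contributions

1. We prove the main theorem of [4] with one rule applied to every edge (Theorem 3.1). The proof uses no lemma of [4] and no theorem about convex cost flows.

2. The argument needs neither integral thresholds nor users who can fill their displays, and it applies unchanged to concave rewards (Section 3.2).

3. We prove that the problem is NP-hard if either trade-off parameter may be negative (Proposition 4.1).

## 3. Disjoint Types and Categories

Let $G=(L\cup R,E)$ be the bipartite graph of candidate recommendations between users $u_i\in L$ and items $v_j\in R$. Each edge has a real relevance $rel(u_i,v_j)$, and each user has an integer display constraint $c_i\ge0$.

The types $L_b$ partition $L$, and the categories $R_a$ partition $R$. We write $type(u_i)$ and $cat(v_j)$ for the classes containing $u_i$ and $v_j$. We are also given thresholds $\rho_i(R_a)\ge 0$ and $\lambda_j(L_b)\ge0$. Any unclassified users or items can be placed in an extra class with thresholds zero.

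For $H\subseteq E$, let $rel(H)$ be its total relevance. Let $\delta_i^H(R_a)$ count the edges of $H$ between $u_i$ and $R_a$, and let $\delta_j^H(L_b)$ count those between $v_j$ and $L_b$. The thresholded diversity of [4] is

$$
TDiv_{\beta,\mu}(H)=\beta\sum_{i,a}\min\big(\rho_i(R_a),\delta_i^H(R_a)\big)+\mu\sum_{j,b}\min\big(\lambda_j(L_b),\delta_j^H(L_b)\big).
$$

> **The MAX-$TDiv_{\beta,\mu}$ problem**
>
> **Input:** The graph $G$, the data above, and trade-off parameters $\beta,\mu$.
>
> **Output:** A set $H\subseteq E$ that maximizes $F(H)=TDiv_{\beta,\mu}(H)+rel(H)$ subject to $\deg_H(u_i)\le c_i$ for all $i$.

Throughout this section $\beta,\mu\ge0$. The parameters are called real-valued in [4], but the proof there also needs them to be nonnegative, since otherwise flow avoids the rewarded routes. Section 4 shows that the restriction is unavoidable.

A minimum cost flow problem consists of a directed graph, possibly with parallel arcs, together with node supplies, arc capacities and linear arc costs. We use only the following standard fact [3, 7]: *if the supplies and capacities are integers and a feasible flow exists, then an integral minimum cost flow exists and can be found in strongly polynomial time.*

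### 3.1. The Reduction

Call $g=(u_i,R_a)$ or $g=(v_j,L_b)$ a *pair*, and write $d_H(g)$ for the corresponding count $\delta_i^H(R_a)$ or $\delta_j^H(L_b)$. Its reward $\varphi_g(d)$ is $\beta\min(\rho_i(R_a),d)$ or $\mu\min(\lambda_j(L_b),d)$, respectively. Each $\varphi_g$ is concave with $\varphi_g(0)=0$, and

$$
F(H)=rel(H)+\sum_g\varphi_g\big(d_H(g)\big).
$$

**Theorem 3.1** (Antikacioglu, Bajpai and Ravi). *For disjoint types and disjoint categories, MAX-$TDiv_{\beta,\mu}$ reduces to a minimum cost flow problem, and so can be solved exactly in polynomial time. The same holds if each user $u_i$ must receive exactly $c_i$ recommendations.*

*Proof.* Replace each edge $(u_i,v_j)\in E$ by its own path of three unit-capacity arcs to a common sink $t$:

$$
u_i\;\longrightarrow\;\big(u_i,cat(v_j)\big)\;\longrightarrow\;\big(v_j,type(u_i)\big)\;\longrightarrow\;t .
$$

The middle arc costs $-rel(u_i,v_j)$. The outer arcs at a pair $g$ form a bundle of $d_E(g)$ parallel arcs, and the $k$th of them costs $\varphi_g(k-1)-\varphi_g(k)$. Each user $u_i$ supplies $c_i$ units to $t$ and has a bypass arc $u_i\to t$ of capacity $c_i$ and cost zero. This makes $3|E|+|L|$ arcs in all.

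Fix $H\subseteq E$, and consider the integral flows that use exactly the middle arcs of $H$. Conservation at a pair $g$ says that $d_H(g)$ arcs of its bundle are used, no matter which. Conservation at $u_i$ then says that its bypass carries $c_i-\deg_H(u_i)$ units, and the balance at $t$ follows. So such flows exist if and only if $H$ obeys the display constraints.

By concavity, the first $d$ arcs of a bundle are its $d$ cheapest, and their costs telescope to $-\varphi_g(d)$. The cheapest flow for a feasible $H$ therefore costs

$$
-rel(H)-\sum_g\varphi_g\big(d_H(g)\big)=-F(H).
$$

Hence the middle arcs of an integral minimum cost flow form an optimal $H$. For exact display constraints, omit the bypass arcs. ∎

For an integer threshold $\tau$, the pricing rule is especially simple. The first $\tau$ arcs of the bundle cost $-\beta$ on the user side or $-\mu$ on the item side, and any others are free. Setting all thresholds to one gives the result for unthresholded diversity [4, Theorem 3.4].

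### 3.2. Comparison and Consequences

The network of [4] sends exactly $c_i$ recommendations to each user, so we compare the constructions for that version of the problem.

| | Network of [4] | Theorem 3.1 |
|---|---|---|
| Kinds of nodes | 7 | 4 |
| Kinds of arcs | 8 | 3 |
| Arcs on a user–sink path | 4, 5 or 6 | 3 |
| Capacities | $1,\ \rho_i(R_a),\ \lambda_j(L_b),\ \infty$ | $1$ |

The table counts the ingredients of the proof. Our network can have more arcs in total, but an implementation may merge parallel arcs of equal cost. For integer thresholds this leaves at most two arcs per bundle. The result is essentially the network of [4] with its auxiliary nodes suppressed and its item nodes merged into the sink.

Because the thresholds appear only in the costs, they cannot affect integrality. Using them as capacities does require integers. For example, take one user with $c_1=1$ and two items of relevance zero in different categories, with both user thresholds $1/2$, $\beta=1$ and $\mu=0$. The network of [4] has a fractional flow of cost $-1$, although the best subgraph has value $1/2$. Our network has minimum cost $-1/2$.

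The proof used only concavity and $\varphi_g(0)=0$, so it also gives the following.

**Corollary 3.2.** *Theorem 3.1 remains true if each reward is an arbitrary concave sequence $0=\varphi_g(0),\varphi_g(1),\dots,\varphi_g(d_E(g))$ given in the input.*

This includes smoothly diminishing rewards, as well as penalties for showing a user too many items from one category.

## 4. Negative Trade-off Parameters

The next result is not used in the proof of Theorem 3.1. It shows that neither sign assumption can be dropped unless P = NP.

**Proposition 4.1.** *MAX-$TDiv_{\beta,\mu}$ is NP-hard for $(\beta,\mu)=(2,-1)$ and for $(\beta,\mu)=(-1,2)$, even with one type and one category.*

*Proof.* Take a Set Cover instance with $n$ elements, each lying in some set, and let $k$ be the size of a smallest cover. Let $G$ be its element–set incidence graph. Set all relevances to zero, all thresholds to one, and $c_i=\deg_G(u_i)$.

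The users are the elements when $(\beta,\mu)=(2,-1)$, and the sets when $(\beta,\mu)=(-1,2)$. In both cases every $H\subseteq E$ is feasible, and

$$
F(H)=2\cdot\#\{\text{elements incident to }H\}-\#\{\text{sets incident to }H\}.
$$

Adding an edge at an untouched element raises $F$ by at least one. An optimal $H$ thus touches every element, so the sets it touches form a cover and $F(H)\le 2n-k$. The edges incident to a smallest cover attain this value. The optimum therefore determines $k$. ∎

## 5. Conclusions and Future Work

When types and categories are disjoint, each recommendation contributes to exactly one user–category pair and one item–type pair. A path through these two pairs accounts for its whole effect on the objective, and this gives the reduction. We have not run experiments. It remains to be seen whether the smoother rewards allowed by Corollary 3.2 produce better recommendation lists than hard thresholds.
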